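# Approximate Bayesian Networks with a Hidden Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a directed acyclic graph nearly preserves the entropy of data, then all its d-separation statements hold approximately. The converse loses a factor growing with the number of attributes, and the obvious counterexample is an unrecorded common cause. We determine when such a cause is the only obstacle. For graphs of bounded in-degree, the converse holds up to one weakly informative hidden attribute, with a loss independent of the number and the domains of the attributes, exactly when long induced directed paths and large induced spiders are excluded. For forests we find the optimal loss up to a constant factor.

## 1 Introduction

Ślęzak ([10]) gave two meanings to the statement that a directed acyclic graph (DAG) almost fits a data table. The DAG is *approximately consistent* with the table if its local conditional entropies add up to little more than the joint entropy. It is an *approximate Bayesian network* if each of its d-separations has small conditional mutual information. He proved that the first property implies the second with the same error. Kenig ([5]) obtained this inequality in the framework of approximate implication.

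In the opposite direction the chain rule loses a factor $n-1$, for $n$ attributes (cf. [6] for acyclic schemes). This loss is attained by $n$ copies of one bit on a graph without edges. Yet that example is an exact Bayesian network once the bit is recorded as a common parent. It is thus natural to ask: *does every approximate Bayesian network become approximately consistent after adding one common parent which carries little information?*

Networks with such a parent are studied in causal inference, where its existence is an assumption ([4]). The closest result deriving its existence is due to Austin ([2]): a distribution with small dual total correlation is a low-information mixture of distributions close to products in transportation distance. This corresponds to the graph without edges. The decompositions of random arrays in [1,3] have a richer dependence structure, but they require exact or approximate symmetry of the distribution.

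We answer the question for all classes of DAGs of bounded in-degree, with no assumption on the distribution. The answer is positive, for instance, for two-layer networks, whatever their size and treewidth. It is negative for Markov chains and for trees of depth two. These two examples turn out to be the only obstructions.

Section 2 recalls the two measures of approximation. Section 3 introduces hidden attributes and a way of constructing them. Section 4 gives the lower bound and settles the case of forests. In Section 5 we show how to predict each attribute from its ancestors. Section 6 states the main result, Section 7 proves it, and Section 8 contains final remarks.

## 2 Two Measures of Approximation

The attributes of a data table are random variables under the uniform choice of an object. More generally, we let $V$ be any set of $n$ jointly distributed finite-valued variables. Sets of variables are identified with tuples. Entropy $H$ and mutual information $I$ are measured in bits.

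For a DAG $\mathcal D$ on $V$, we denote by $\pi(v)$ the set of parents of $v$ and by $An(v)$ the set of its proper ancestors. We put ${\downarrow}v=An(v)\cup\{v\}$. A set $A$ is *ancestral* if it contains the parents of all its elements. Its *moral graph* joins two nodes whenever they lie in a common family $\{w\}\cup\pi(w)$, $w\in A$. If $Y$ separates $X$ from $Z$ in the moral graph of an ancestral set containing all three, then $Y$ d-separates $X$ from $Z$ ([7]).

**Definition 1.** Let a DAG $\mathcal D$ on $V$ and a further variable $E$ be given. We put
$$\Delta(\mathcal D|E)=\sum_{v\in V}H(v|\pi(v),E)-H(V|E),\qquad M(\mathcal D|E)=\max I(X;Z|Y,E),$$
where the maximum is over disjoint $X,Y,Z\subseteq V$ such that $Y$ d-separates $X$ from $Z$. A constant $E$ is omitted.

In the terms of [10], $\mathcal D$ is $(H,\varepsilon)$-approximately consistent iff $\Delta(\mathcal D)\le-\log_2(1-\varepsilon)$. It is an $(H,\varepsilon)$-approximate Bayesian network iff $M(\mathcal D)$ satisfies the same bound.

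**Theorem 1.** ([10], cf. [5]) *We always have $M(\mathcal D)\le\Delta(\mathcal D)$.*

Averaging over the values of $E$ gives $M(\mathcal D|E)\le\Delta(\mathcal D|E)$. The chain rule along a topological ordering gives $\Delta(\mathcal D)\le(n-1)M(\mathcal D)$. Finally, the moral graph criterion shows that any ancestral sets $L,L'$ satisfy
$$I(L;L'|L\cap L')\le M(\mathcal D).\tag{1}$$

## 3 Hidden Attributes

**Definition 2.** A *hidden attribute* is a finite-valued variable $W$ jointly distributed with $(V,E)$. Its *cost* is $I(W;V|E)$. We put
$$\Lambda(\mathcal D|E)=\inf_W\,\big[I(W;V|E)+\Delta(\mathcal D|E,W)\big].$$
The *loss* $K(\mathcal D)$ is the least constant such that $\Lambda(\mathcal D)\le K(\mathcal D)M(\mathcal D)$ for all distributions of $V$, over all finite domains.

Note that $\Delta(\mathcal D|W)$ is the value of $\Delta$ for the DAG in which $W$ is added as a parent of every node. We often use the identity
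$$I(W;V|E)+\Delta(\mathcal D|E,W)=2I(W;V|E)+\sum_vH(v|\pi(v),E,W)-H(V|E).\tag{2}$$

**Proposition 1.**

1. *For any $X,Y,Z\subseteq V$, further conditioning on $W$ changes $I(X;Z|Y,E)$ by at most the cost of $W$.*
2. *We have $M(\mathcal D)\le\Lambda(\mathcal D)\le\Delta(\mathcal D)$. In particular, $K(\mathcal D)\le n-1$.*
3. *Let each $W_j$ be jointly distributed with $(A_j,E)$, where $A_j\subseteq V$. Then the $W_j$ can be combined into one hidden attribute of cost at most $\sum_jI(W_j;A_j|E)$.*

*Proof.* The change in 1 equals $I(X;W|Y,Z,E)-I(X;W|Y,E)$, and both terms lie between $0$ and the cost. Hence $M(\mathcal D)\le I(W;V)+M(\mathcal D|W)$, and Theorem 1 gives the first inequality in 2. A constant $W$ gives the second. For 3, draw the $W_j$ independently given $(V,E)$, each from its conditional law given $(A_j,E)$, and use subadditivity of entropy. ∎

Thus a bound on $K(\mathcal D)$ means that $\Lambda$ characterizes approximate Bayesian networks up to a constant factor. At a small additional price, the hidden attribute can be an ordinary new column of the table.

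**Proposition 2.** *Let $\Lambda=\Lambda(\mathcal D)$. There is a function $w$ of $V$ such that*
$$H(w)+\Delta(\mathcal D|w)\le\Lambda+2\log_2(\Lambda+1)+9.$$

*Proof.* Take a nearly optimal $W$, of cost $\iota$. By the strong functional representation lemma ([8]), $W=g(V,R)$ for some $R$ independent of $V$ with $H(W|R)\le\iota+\log_2(\iota+1)+4$. For $w=g(V,r)$, the right side of (2) has average
$$2H(W|R)+\sum_vH(v|\pi(v),W,R)-H(V)$$
over $r$. This exceeds its value for $W$ by at most $2\log_2(\iota+1)+8$. Choose $r$ no worse than the average. ∎

Our hidden attributes will store simulated values of variables which a node cannot see. The construction combines conditional copies ([11]) with the random tables used in functional representation.

**Proposition 3.** *Let a set of variables $A$, further variables $z_1,\dots,z_p,E$, and sets $J_j\subseteq A\cup\{z_1,\dots,z_{j-1}\}$ be given. For $S\subseteq A$, define $Z_S$ recursively as the set of those $z_j$ for which $J_j\subseteq S\cup Z_S$. There is $W$, jointly distributed with $(A,E)$, such that*
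$$I(W;A|E)\le\sum_jH(z_j|J_j,E)-H(z_1,\dots,z_p|A,E),\tag{3}$$
$$H(v|S,E,W)\le H(v|S,Z_S,E)\quad\text{for all }v\in A,\ S\subseteq A.\tag{4}$$
*For $p=1$, the right side of (3) equals $I(z_1;A|J_1,E)$.*

*Proof.* We work conditionally on each value of $E$. Given $A$, draw $z'=(z'_1,\dots,z'_p)$ from the conditional law of $(z_1,\dots,z_p)$. Let $J'_j$ be the value of $J_j$ computed from $(A,z')$.

The variable $W$ consists of $p$ tables. The $j$-th table has one entry for each possible value of $J_j$. Its entry at $J'_j$ is $z'_j$. Every other entry is drawn independently, from the law of $z_j$ given the corresponding value of $J_j$.

From $S$ and $W$ one reads off, successively, $z'_j$ for all $z_j\in Z_S$. Since $(A,z')$ has the law of $(A,z)$, we get (4).

Let $Q$ be the law of the tables when *all* entries are drawn independently in this way. Since $(A,W)$ determines $z'$, we have
$$\frac{P(W|A)}{Q(W)}=\frac{P(z'|A)}{\prod_jP(z'_j|J'_j)}.$$
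The expected logarithm of the left side is at least $I(W;A)$. That of the right side is the bound in (3). ∎

The first application concerns nodes with the same parents. Conditioning on a random set of coordinates is a familiar device here (cf. [2,9]).

**Proposition 4.** *Let $X,Y\subseteq V$ be disjoint, and let $I(T;X\setminus T|Y,E)\le m$ for all $T\subseteq X$. Then some $W$ of cost at most $2m$ satisfies*
$$\sum_{x\in X}H(x|Y,E,W)\le H(X|Y,E)+m.$$

*Proof.* Condition all entropies on $(Y,E)$. Split $X$ uniformly at random into $T$ and $X\setminus T$, and let $O_x$ be the part not containing $x$. Then $O_x$ has the same law as the part containing $x$, with $x$ removed. Since $\sum_{x\in T}H(x|T\setminus\{x\})\le H(T)$, we get
$$\mathbb E\sum_xH(x|O_x)\le\mathbb E\,[H(T)+H(X\setminus T)]\le H(X)+m.$$
Fix a split no worse than the average. Apply Proposition 3 with $A=Y\cup T$, $z_1=X\setminus T$, $J_1=Y$. Apply it again with the parts exchanged, and combine the two results. ∎

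## 4 Trees and Forests

An *out-tree* is a rooted tree with all arrows directed away from the root. Induced out-trees produce errors which no hidden attribute can reduce.

**Proposition 5.** *Let $\mathcal D$ contain an induced out-tree $\mathcal T$ with $k$ pairwise disjoint edges avoiding its root. Then there is a data table with $M(\mathcal D)\le1$ and $\Lambda(\mathcal D)=k$.*

*Proof.* Number these edges $w_i\to o_i$, $i=1,\dots,k$, by non-increasing depth. Put $r=k$ at the root, $r(w_i)=i-1$ and $r(o_i)=i$. Every other node of $\mathcal T$ inherits $r$ from its parent in $\mathcal T$. Put $r=0$ outside $\mathcal T$. For independent fair bits $\xi_1,\dots,\xi_k$, let each attribute $v$ be $(\xi_1,\dots,\xi_{r(v)})$.

All nodes of $\mathcal T$ above $w_i$ have $r\ge i$. Hence every node other than the root and the $o_i$ is a function of its parents. As $\mathcal T$ is induced, every $W$ satisfies
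$$\sum_vH(v|\pi(v),W)=H(V|W)+\sum_{i=1}^kH(\xi_i|\xi_1,\dots,\xi_{i-1},W)=2H(V|W).$$
Therefore $I(W;V)+\Delta(\mathcal D|W)=H(V)=k$.

Write $r(X)$ for the maximum of $r$ on $X$, with $r(\emptyset)=0$. Then
$$I(X;Z|Y)=\max\{0,\ \min(r(X),r(Z))-r(Y)\}.$$
If this exceeds $1$, there are $x\in X$ and $z\in Z$ with $r(x),r(z)\ge r(Y)+2$. By construction, $r(u)\ge r(v)-1$ whenever $u$ lies above $v$ in $\mathcal T$. So the path between $x$ and $z$ in $\mathcal T$ avoids $Y$. It has no converging connection, and thus $Y$ does not d-separate $X$ from $Z$. ∎

**Theorem 2.** *Let $\mathcal D$ be a disjoint union of out-trees, and let $\mu$ be the largest size of a matching within one of them. Then*
$$\mu-1\le K(\mathcal D)\le108\mu+5.$$

*Proof.* The lower bound follows from Proposition 5.

Consider one tree $\mathcal T$ with $p$ non-leaf nodes. Choose an outgoing edge at each of them. Splitting these edges by parity of depth gives two matchings, so $p\le2\mu$. Let $m=M(\mathcal T|E)$, and let $X_u$ be the set of children of a non-leaf node $u$. The chain rule in breadth-first order gives
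$$H(\mathrm{root}|E)+\sum_uH(X_u|u,E)\le H(\mathcal T|E)+pm.$$
Apply Proposition 4 to each $X_u$, with $Y=\{u\}$. By (2),
$$\Lambda(\mathcal T|E)\le6pm\le12\mu M(\mathcal T|E).$$

Now let $M=M(\mathcal D)$. Apply Proposition 4 to the trees $\mathcal T_j$ of $\mathcal D$, each treated as one variable, with $Y=\emptyset$. We obtain $W_0$ of cost at most $2M$ such that
$$\tau:=\sum_jH(\mathcal T_j|W_0)-H(V|W_0)\le3M.$$
By data processing, any subsets $S_j\subseteq\mathcal T_j$ satisfy $0\le\sum_jH(S_j|W_0)-H(\bigcup_jS_j|W_0)\le\tau$. A union of d-separations, one from each tree, is a d-separation of $\mathcal D$. Hence
$$\sum_jM(\mathcal T_j|W_0)\le M(\mathcal D|W_0)+2\tau\le9M.$$
Combining hidden attributes and using (2), we get
$$\Lambda(\mathcal D)\le2M+\tau+\sum_j\Lambda(\mathcal T_j|W_0)\le(5+108\mu)M.\qquad∎$$

So the loss is bounded for naive Bayes networks. For Markov chains it is of order $n$, as it is without any hidden attribute.

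## 5 Prediction from Ancestors

We first allow each node to use all its ancestors. It is convenient to work with arrays. An *array of order $a$* on a finite set $N$ is a family $x=(x_e)$ of variables indexed by the sets $e\subseteq N$ with $|e|\le a$. We write $x_L=(x_e)_{e\in L}$ and $x_{<e}=(x_f)_{f\subsetneq e}$.

**Theorem 3.** *For every $a$ there is $C_a$ with the following property. Let an array $x$ of order $a$ satisfy*
$$I(x_L;x_{L'}|x_{L\cap L'},E)\le m\tag{5}$$
*for all families $L,L'$ of its indices which are closed under taking subsets. Then there is $W$ with $I(W;x|E)\le C_am$ and*
$$\sum_eH(x_e|x_{<e},E,W)\le H(x|E)+C_am.$$

The proof conditions on entries involving a reserved part of $N$, as do proofs of the Aldous–Hoover theorem (cf. [1,3]). Here no symmetry is available, and the reserved entries have to be simulated at cost $O(m)$.

*Proof.* We use induction on $a$, the case $a=0$ being trivial. Constants in $O(\cdot)$ depend only on $a$. Call $e$ *top* if $|e|=a$, and *low* otherwise. The induction hypothesis applies to the array $x_{\rm low}$. By Proposition 1, it thus suffices to find $W$ of cost $O(m)$ with
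$$\sum_{e\ \rm top}H(x_e|x_{<e},E,W)\le H(x_{\rm top}|x_{\rm low},E)+O(m).\tag{6}$$

*Step 1: separating the top entries.* By (5), Proposition 4 applies to $X=x_{\rm top}$ and $Y=x_{\rm low}$. It gives $W_0$ of cost at most $2m$ such that, for $E'=(E,W_0)$,
$$\sum_{e\ \rm top}H(x_e|x_{\rm low},E')\le H(x_{\rm top}|x_{\rm low},E)+m.\tag{7}$$
Given $E'$, condition (5) holds with $3m$ in place of $m$.

*Step 2: choosing reserved sets.* For a top $e$ and $R\subseteq N$, put
$$g_e(R)=H\big(x_e\,\big|\,(x_f)_{f\subseteq e\cup R,\ f\ne e},\,E'\big).$$
This depends only on $R\setminus e$. By the chain rule, the sum of $g_e(R)$ over top $e\subseteq R$ is at most the entropy of the top entries inside $R$, given $E'$ and the low entries inside $R$. Apply (5) to the family of all indices inside $R$ and the family of all low indices. It follows that
$$\sum_{e\ {\rm top},\ e\subseteq R}g_e(R)\le\sum_{e\ {\rm top},\ e\subseteq R}H(x_e|x_{\rm low},E')+3m.$$

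Colour the elements of $N$ independently and uniformly with colours $0,\dots,a$, obtaining classes $R_0,\dots,R_a$. The event $e\subseteq R_0$ has probability $(a+1)^{-a}$ and is independent of $R_0\setminus e$. Taking expectations, we get
$$\sum_{e\ \rm top}\mathbb E\,g_e(R_0)\le\sum_{e\ \rm top}H(x_e|x_{\rm low},E')+3(a+1)^am.$$
Let $l(e)$ be the least colour absent from $e$. Then $R_{l(e)}\setminus e$ has the same law as $R_0\setminus e$. By (7), we can fix a colouring with
$$\sum_{e\ \rm top}g_e(R_{l(e)})\le H(x_{\rm top}|x_{\rm low},E)+O(m).\tag{8}$$

*Step 3: simulating reserved entries.* Fix a colour class $R$ and let $T=N\setminus R$. For $f\subseteq T$ with $|f|<a$, put
$$z_f=(x_e)_{e\cap T=f,\ e\ne f},\qquad y_f=(x_f,z_f).$$
Then $y$ is an array of order $a-1$ on $T$. The map $L\mapsto\{e:e\cap T\in L\}$ preserves intersections and closure under subsets. So $y$ satisfies (5) given $E'$, with bound $3m$. Induction yields $W'$ of cost $O(m)$ given $E'$ such that, for $E''=(E',W')$,
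$$\sum_fH(y_f|y_{<f},E'')-H(y|E'')=O(m).\tag{9}$$
Given $E''$, the array $x$ satisfies (5) with bound $O(m)$.

Apply Proposition 3, given $E''$, to $A=(x_e)_{e\subseteq T}$ and the variables $z_f$, ordered by $|f|$, with $J_f=(x_f,y_{<f})$. Call the result $W''$. Let $e\subseteq T$ be top and $S=x_{<e}$. Then $Z_S$ contains all $z_f$ with $f\subsetneq e$. Thus $S$ and $Z_S$ include every entry inside $e\cup R$ except $x_e$, and (4) gives
$$H(x_e|x_{<e},E'',W'')\le g_e(R).\tag{10}$$

It remains to bound the cost of $W''$. Condition everything on $E''$. Let $x^j,y^j,z^j$ collect the respective variables indexed by $f\subseteq T$ with $|f|=j$. Put
$$\delta_j=\sum_{|f|=j}H(y_f|y_{<f})-H(y^j|y^{<j}).$$
By (9), $\sum_{j<a}\delta_j=O(m)$. Since $\sum_{|f|=j}H(x_f|y_{<f})\ge H(x^j|y^{<j})$, we have
$$\sum_{|f|=j}H(z_f|J_f)\le\delta_j+H(z^j|x^j,y^{<j}).$$
Also $H(z|A)=\sum_jH(z^j|A,z^{<j})$. So by (3) the cost is at most
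$$\sum_{j<a}\big[\delta_j+I(z^j;A|x^j,y^{<j})\big].$$
Each mutual information here is $O(m)$. Indeed, apply (5) to
$$L=\{e:|e\cap T|\le j\},\qquad L'=\{e:|e\cap T|<j\ \text{ or }\ e\subseteq T\},$$
for which $x_{L\cap L'}=(x^j,y^{<j})$.

Finally, let $W$ consist of $W_0$ and the $a+1$ pairs $(W',W'')$, combined given $E'$ by Proposition 1. Its cost is $O(m)$, and (8) and (10) imply (6). ∎

**Proposition 6.** *Let $|{\downarrow}v|\le a$ for all nodes of $\mathcal D$. Then some $W$ of cost at most $C_aM(\mathcal D)$ satisfies*
$$\sum_vH(v|An(v),W)\le H(V)+C_aM(\mathcal D).$$

*Proof.* Take $N=V$, put $x_{{\downarrow}v}=v$, and let all other entries be constant. Up to constants, $x_{<{\downarrow}v}$ is $An(v)$. The map $L\mapsto\{v:{\downarrow}v\in L\}$ preserves intersections and sends families closed under subsets to ancestral sets. Thus (1) implies (5), and Theorem 3 applies. ∎

## 6 Networks of Bounded In-degree

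**Definition 3.** The *path* $\mathcal P_k$ and the *spider* $\mathcal S_k$ are DAGs on the nodes $u,w_1,o_1,\dots,w_k,o_k$. The path has the arrows
$$u\to w_1\to o_1\to w_2\to\dots\to w_k\to o_k.$$
The spider has the arrows $u\to w_i\to o_i$, for $i=1,\dots,k$.

**Theorem 4.** *For all $d,k\ge1$ there is a constant $C(d,k)$ such that the following holds for every DAG $\mathcal D$ of in-degree at most $d$.*

1. *If $\mathcal D$ contains $\mathcal P_k$ or $\mathcal S_k$ as an induced subgraph, then some data table has $M(\mathcal D)\le1$ and $\Lambda(\mathcal D)=k$.*
2. *Otherwise, every distribution satisfies $M(\mathcal D)\le\Lambda(\mathcal D)\le C(d,k)\,M(\mathcal D)$.*

*Consequently, a class of DAGs of bounded in-degree has bounded loss iff, for some $k$, none of its members contains an induced $\mathcal P_k$ or $\mathcal S_k$.*

There is no intermediate behaviour. On such a class, either $\Lambda$ is bounded by a constant multiple of $M$, or it is unbounded already on tables with $M\le1$. Bounded loss holds for all networks of bounded degree and bounded depth. It also holds for two-layer networks of causes and effects in which each effect has at most $d$ causes, however many effects a cause has.

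The bound on in-degree cannot be dropped. Take $k$ layers of two non-adjacent nodes, with all arrows from earlier to later layers. This DAG has no induced directed path on three nodes. Let both nodes of layer $i$ equal the bit $\xi_i$. Only the two nodes of one layer can be d-separated, so $M\le1$. However, $\sum_vH(v|\pi(v),W)=2H(V|W)$ for every $W$, so $\Lambda=k$.

## 7 Proof of Theorem 4

*Proof.* Part 1 follows from Proposition 5, and the first inequality of part 2 from Proposition 1. Assume that $\mathcal D$ has no induced $\mathcal P_k$ or $\mathcal S_k$. Write $M=M(\mathcal D)$, and let constants in $O(\cdot)$ depend only on $d$ and $k$. We start from Proposition 6 and remove the ancestors which are not parents.

A *block* of $v$ is a pair $c=(B_c,Y_c)$ obtained as follows. Delete $\pi(v)$ from the moral graph of $An(v)$, and let $B_c$ be a connected component of what remains. Let $Y_c\subseteq\pi(v)$ be the set of its neighbours in that moral graph. The same pair may be a block of many nodes. We need three facts about the graph.

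1. *Every $v$ satisfies $|{\downarrow}v|\le a:=1+d+\dots+d^{2k-1}$.* A shortest directed path between two nodes of a DAG is induced, so it has fewer than $2k$ edges.

2. Call $w$ a *relay* of $u$ if $u\to w\to o$ for some $o$ with $u\notin\pi(o)$. *Every $u$ has fewer than $s:=k(2a(d+1)+1)$ relays.* Otherwise, choose $s$ distinct relays $w_i$ with corresponding nodes $o_i$. Each node belongs to at most $d+1$ of the pairs $\{w_i,o_i\}$, so each ${\downarrow}o_i$ meets at most $a(d+1)$ pairs. Join $i\ne j$ if ${\downarrow}o_i$ meets $\{w_j,o_j\}$, or conversely. This graph has average degree at most $2a(d+1)$, and hence an independent set of size $k$. The corresponding pairs are disjoint and have no arrows between them. Together with $u$ they induce $\mathcal S_k$, a contradiction.

3. *Every $An(v)$ meets $B_c$ for at most $b:=a\,3^{sa^2}$ distinct blocks $c$, counting blocks of all nodes.* Let $\Gamma(u)$ be the union of ${\downarrow}p$ over the relays $p$ of $u$, so that $|\Gamma(u)|\le sa$. Suppose $u\in An(v')\setminus\pi(v')$. Then $u$ has a child in $An(v')$. For any such child $w$, take a directed path from $u$ through $w$ to $v'$. The last child of $u$ on this path is a relay of $u$, so ${\downarrow}w\subseteq\Gamma(u)$. Hence $\Gamma(u)$ contains all neighbours of $u$ in the moral graph of $An(v')$.

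   A block with $u\in B_c$ can therefore be recovered by exploration from $u$. For each of the at most $a$ nodes $u'\in B_c$ reached, we record which elements of $\Gamma(u')$ lie in $B_c$, in $Y_c$, or in neither. So at most $3^{sa^2}$ blocks have $u\in B_c$, and the claim follows from fact 1.

We now maintain a hidden attribute $W$ of cost $O(M)$ and sets $J(v)$ such that
$$\sum_vH(v|J(v),W)\le H(V)+C_aM.\tag{11}$$
Each $J(v)$ is the union of $\pi(v)$ and the sets $B_c$ of some blocks of $v$. Proposition 6 provides the initial state, with $J(v)=An(v)$.

The *height* of a node is the length of the longest directed path ending in it. In one round, let $t$ be the least height of a node with $J(v)\ne\pi(v)$, and call all such nodes of height $t$ *active*. For every active $v$, choose a block $c(v)$ of $v$ with $B_{c(v)}\subseteq J(v)$. We will remove $B_{c(v)}$ from $J(v)$, for all active $v$ at once, at additional cost $O(M)$.

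For a set $\mathcal C$ of chosen blocks and any chosen block $c$, put
$$G_c(\mathcal C)=\{v\text{ active}:\ c(v)=c,\ \ An(v)\cap B_{c'}=\emptyset\text{ for all }c'\in\mathcal C\setminus\{c\}\},$$
$$N_c(\mathcal C)=\bigcup_{v\in G_c(\mathcal C)}({\downarrow}v\setminus B_c),\qquad i_c(\mathcal C)=I(B_c;N_c(\mathcal C)|Y_c,W).$$
These depend on $\mathcal C$ only through $\mathcal C\setminus\{c\}$. We claim that
$$\sum_{c\in\mathcal C}i_c(\mathcal C)=O(M).\tag{12}$$

Fix $\mathcal C$ and abbreviate $G_c=G_c(\mathcal C)$, $N_c=N_c(\mathcal C)$. Blocks with empty $G_c$ contribute nothing, so let $c$ range over the other blocks of $\mathcal C$. Put
$$G=\bigcup_cG_c,\qquad A=\bigcup_{v\in G}An(v),\qquad B=\bigcup_cB_c.$$
By the definition of $G_c$, the sets $B_c$ are pairwise disjoint and $Y_c\subseteq N_c\subseteq(A\setminus B)\cup G$.

The set $A$ is ancestral. Its nodes have height less than $t$, so $J=\pi$ on $A$. The chain rule gives $\sum_{v\notin A}H(v|J(v),W)\ge H(V|A,W)$. Hence, by (11),
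$$\gamma:=\sum_{w\in A}H(w|\pi(w),W)-H(A|W)\le C_aM+I(W;V)=O(M).$$
Here $\gamma$ is the expected relative entropy of $P(A|W)$ from $Q=\prod_{w\in A}P(w|\pi(w),W)$.

Suppose that the family of some $w\in A$ meets $B_c$. Choose $v\in G$ with $w\in An(v)$. Then $An(v)$ meets $B_c$, so $c(v)=c$. The family is a clique in the moral graph of $An(v)$, and thus lies in $B_c\cup Y_c$.

It follows that, under $Q$, the law of $B$ given $A\setminus B$ has the form $\prod_cq_c(B_c|Y_c,W)$, for some conditional distributions $q_c$. The chain rule for relative entropy and Gibbs' inequality give
$$\gamma\ge\sum_cH(B_c|Y_c,W)-H(B|A\setminus B,W).\tag{13}$$
In the moral graph of the ancestral set $A\cup G$, the nodes of $G$ are adjacent only to their parents, which lie in $A\setminus B$. So $A\setminus B$ d-separates $G$ from $B$, and
$$H(B|A\setminus B,W)\le H(B|A\setminus B,G,W)+M(\mathcal D|W)\le\sum_cH(B_c|N_c,W)+O(M).\tag{14}$$
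Inequalities (13) and (14) prove (12).

Now colour the chosen blocks independently and uniformly with $b$ colours, obtaining classes $\mathcal C_1,\dots,\mathcal C_b$. The quantity $i_c(\mathcal C_l)$ is independent of the colour of $c$. By (12),
$$\mathbb E\sum_l\sum_{\text{all }c}i_c(\mathcal C_l)=b\;\mathbb E\sum_l\sum_{c\in\mathcal C_l}i_c(\mathcal C_l)=O(M).$$
Fix a colouring for which the double sum on the left is $O(M)$.

For each pair $(c,l)$ with $G_c(\mathcal C_l)\neq\emptyset$, apply Proposition 3, given $W$, to the set $N_c(\mathcal C_l)$, with $z_1=B_c$ and $J_1=Y_c$. We obtain $W_{c,l}$ of cost at most $i_c(\mathcal C_l)$. For $v\in G_c(\mathcal C_l)$ we have $Y_c\subseteq J(v)\setminus B_c\subseteq N_c(\mathcal C_l)$. So (4) gives
$$H(v|J(v)\setminus B_c,W,W_{c,l})\le H(v|J(v),W).\tag{15}$$

Every active $v$ is covered by (15). Indeed, by fact 3, at most $b-1$ blocks $c'\neq c(v)$ have $B_{c'}$ meeting $An(v)$. Some colour $l$ is used by none of them, and then $v\in G_{c(v)}(\mathcal C_l)$.

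Add all the $W_{c,l}$ to $W$ by Proposition 1, and remove $B_{c(v)}$ from $J(v)$ for every active $v$. The cost grows by $O(M)$, and (11) is preserved. This completes the round.

There are at most $a$ heights, and each node has at most $a$ blocks. After at most $a^2$ rounds we therefore have $J(v)=\pi(v)$ for all $v$, and the cost is still $O(M)$. Now (2) and (11) give $\Lambda(\mathcal D)=O(M)$. ∎

## 8 Conclusions

For networks of bounded in-degree, the two notions of approximation from [10] agree up to a constant factor and one weak common cause exactly when long induced paths and large induced spiders are absent. For forests, the loss is governed by the largest matching in a component.

Our constant $C(d,k)$ is very large, and we have not determined its true growth. The hidden attribute is shown to exist, with no efficient procedure for extracting it from data. The classification for unbounded in-degree remains open. So does the one for attributes with a bounded number of values, since Proposition 5 uses large domains.
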